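# A Rigidity Theorem for Objective Functionals in Perimeter Penalized Shape Optimization of Three-Dimensional Viscous Flow

Claude

*Autonomous unpublished manuscript*

**Abstract** Garcke and Hecht showed that minimizing the total potential power of a Stokes flow plus a perimeter term is well-posed and is the Γ-limit of a phase field problem. We prove a converse in three dimensions. Fix the boundary values and a body force in $L^m$, $m>3$. Let the objective be a coercive $C^1$ functional of the velocity which, within a connected design region, is built from terms at most quadratic in the velocity gradient. Then the penalized problem is lower semicontinuous, or solvable for every bounded price of the solid, if and only if the objective agrees on all flows with a continuous nondecreasing function of the total potential power. For the stationary Navier–Stokes equations with small positive density, and boundary data that can bypass the design region, the objective has to be constant on all flows. The proof rests on the two stagnation points of a small ball placed in the fluid.

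**Keywords** Shape and topology optimization · Stokes flow · Navier–Stokes equations · Perimeter penalization · Phase field method · Γ-convergence

**AMS Subject Classification** 49Q10 · 49J45 · 35Q35 · 76D07 · 76D55

## 1 Introduction

In the design of a duct or an obstacle, the quantity of interest may be the dissipated power, a flow rate, the vorticity in some region or the distance to a target velocity. If the topology is left free, some mechanism is needed to make optimal shapes exist. For mixtures of two conductors a perimeter penalization does this, see [2]. Garcke and Hecht [11] carried the idea over to Stokes flow by combining the porous medium model of [4] with a phase field. For the total potential power they proved Γ-convergence to a problem posed over Caccioppoli sets, and with it the existence of an optimal shape.

Their stated aim was a formulation that extends to general objectives and to the Navier–Stokes equations, see [11, Remark 2]. The diffuse problems are indeed solvable in this generality [12, 13], and they are in current use [15, 17]. However, the passage to a sharp interface in [12, 13] assumes a convergence rate for the minimizers. The other existence results known to us restrict the shapes, as in [21], or again minimize an energy, as in [6]. Difficulties of the porous medium model for Navier–Stokes flow were pointed out in [9].

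We ask for which objectives the sharp interface problem is well-posed. With $S$ the solid, $u_S$ the flow around it and $b(x)$ a price of the solid, the problem reads

$$\min_S\; F(u_S)+\gamma P_\Omega(S)+\int_S b\,dx .$$

For fixed data in three dimensions, and for $F$ in a class that contains the examples above, Theorem 1 gives a complete answer. In Stokes flow, the functional is lower semicontinuous, or has a minimizer for every bounded $b$, only if

$$F(u_S)=\Theta\Big(\int_\Omega \tfrac12|\nabla u_S|^2-f\cdot u_S\,dx\Big)\qquad\text{for all }S$$

with a continuous nondecreasing $\Theta$. For coercive $F$ this condition is also sufficient. In Navier–Stokes flow with small positive density, where we assume that the boundary data can bypass the design region, $F(u_S)$ must be independent of $S$. Within this class, the theorem of [11] is thus the only one of its kind. For instance, it becomes false as soon as any nonzero multiple of a tracking term is added to the power of a nontrivial flow.

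The first half of the argument uses classical ideas. Clouds of small obstacles with negligible area act on the flow [1, 8], which is the source of the standard examples of nonexistence [5]. We use them to show that a well-posed objective must increase whenever solid is added. For the Poisson equation with nonnegative source, the maximum principle supplies many such monotone objectives, and they underlie the existence theory of Buttazzo and Dal Maso [7]. For Stokes flow, Helmholtz's minimum principle supplies the power, see [16].

The new part is that there is no other one. Inserting a small ball, as for the topological derivative [3, 14], gives only an inequality between the state and the adjoint state. We deform the small ball and find that both stagnation points of the state on its surface must be stagnation points of the adjoint state. This forces the two fields to be proportional.

We do not treat two space dimensions, nor nonquadratic dependence on $\nabla u$ inside the design region. Sections 2 and 3 contain the setting and the results, and Sects. 4–7 the proofs.

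## 2 Sharp Interface Problem

The viscosity is normalized to one. We write $(\nabla u)_{ij}=\partial_ju_i$, and $P_n=I-n\otimes n$ for a unit vector $n$.

**(A1)** $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain. The design region $D\subseteq\Omega$ is nonempty, open and connected.

**(A2)** $f\in L^m(\Omega)$ with $3<m<\infty$, and $g\in H^{1/2}(\partial\Omega)$ has zero total flux.

Let $\mathbf U$ and $\mathbf V$ consist of the divergence free fields in $H^1(\Omega)$ with trace $g$ and $0$, respectively. Let $\mathbf U^S$ and $\mathbf V^S$ be the subsets of fields that vanish a.e. in $S$. A *design* is a measurable set $S\subseteq D$ with $P_\Omega(S)<\infty$ and $\mathbf U^S\ne\emptyset$. In the notation of [11], $S=\{\varphi=-1\}$ and $D=\Omega$.

A *regular obstacle* is a compact set $K\subset D$, possibly empty, which is the closure of an open set with smooth boundary and for which $D\setminus K$ is connected. Every regular obstacle is a design.

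For a density $\varrho\ge0$, the *state* $u_S\in\mathbf U^S$ solves

$$\mathcal L(u)v:=\int_\Omega\nabla u:\nabla v+\varrho\,(u\cdot\nabla)u\cdot v-f\cdot v\,dx=0\qquad\forall v\in\mathbf V^S. \tag{1}$$

**(A3)** Either $\varrho=0$, or some $\hat g\in\mathbf U$ vanishes a.e. in $D$ and $0<\varrho\le\varrho_0$.

The number $\varrho_0=\varrho_0(\Omega,f,\hat g)$ is chosen as follows. For small $\varrho$, testing (1) with $u-\hat g$ bounds all solutions in $H^1$, uniformly in $S$ and $\varrho$, and Galerkin's method gives existence. We have $\int(w\cdot\nabla)v\cdot v=0$ for $w\in\mathbf U$ and $v\in\mathbf V$. Hence, after decreasing $\varrho_0$, every solution $u$ satisfies

$$(\mathcal L(u)-\mathcal L(w))(u-w)\ge\tfrac12\|\nabla(u-w)\|_{L^2}^2,\qquad \mathcal L'(u)[v]v\ge\tfrac12\|\nabla v\|_{L^2}^2 \tag{2}$$

for all such $w$ and $v$. In particular the state is unique. The total potential power is

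$$W(u):=\int_\Omega\tfrac12|\nabla u|^2-f\cdot u\,dx .$$

If $\varrho=0$, then $u_S$ minimizes $W$ over $\mathbf U^S$, so $W(u_S)$ is nondecreasing in $S$.

We turn to the objective. Below, $C^k(D)$ carries the topology of convergence on compact sets.

**(A4)** $F\in C^1(\mathbf U)$, and for all $v\in\mathbf V$ with compact support in $D$,

$$F'(u)v=\int_D\mathbb A_u\nabla u:\nabla v+(\mathbb B_u\nabla u+h_u)\cdot v\,dx .$$

Here $\mathbb A_u(x)$ is a symmetric linear map on matrices and $\mathbb B_u(x)$ is a linear map from matrices to vectors. The map $u\mapsto(\mathbb A_u,\mathbb B_u,h_u)$ is continuous from $\mathbf U$ to $C^1(D)\times C^0(D)\times L^{6/5}_{loc}(D)$. If a convergent sequence $(u_n)$ is bounded in $L^\infty_{loc}(D)$, then $(h_{u_n})$ is bounded in $L^m_{loc}(D)$.

**(A5)** Every sequence of states along which $F$ is bounded from above is bounded in $H^1(\Omega)$.

*Remark 1* Assumption (A4) holds for every $C^1$ function of finitely many functionals of the following types:

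- integrals of polynomials of degree at most two in $(u,\nabla u)$ with coefficients in $C^1(\overline\Omega)$, such as weighted dissipation, enstrophy or helicity;
- integrals $\int_\Omega H(x,u)\,dx$, where $H$ is measurable in $x$ and $C^1$ in $u$, $H(\cdot,0)\in L^1$, and $|\partial_uH|\le\zeta(x)+C|u|^5$ with $\zeta\in L^m$;
- arbitrary $C^1$ functionals that depend only on $u$ outside $D$.

The coercivity (A5) is automatic if some element of $\mathbf U$ vanishes in $D$, for example if $g=0$.

The *adjoint state* $q_S\in\mathbf V^S$ is the unique solution of

$$\mathcal L'(u_S)[v]\,q_S=F'(u_S)v\qquad\forall v\in\mathbf V^S .$$

Finally, for fixed $\gamma>0$ we put

$$j(S):=F(u_S)+\gamma P_\Omega(S).$$

We regard $j$ as a functional of $\varphi=1-2\chi_S\in L^1(\Omega)$, with value $+\infty$ if $\varphi$ does not come from a design.

## 3 Characterization of the Well-Posed Objectives

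**Theorem 1** *Under (A1)–(A5) the following statements are equivalent.*

(i) *For every $b\in L^\infty(\Omega)$, the functional $j(S)+\int_Sb\,dx$ has a minimizer.*

(ii) *$j$ is lower semicontinuous in $L^1(\Omega)$.*

(iii) *$F(u_S)\le F(u_{S'})$ for all designs $S\subseteq S'$.*

(iv) *In the case $\varrho=0$: there is a continuous nondecreasing function $\Theta$ on an interval such that $F(u_S)=\Theta(W(u_S))$ for all designs $S$. In the case $\varrho>0$: $F(u_S)$ does not depend on $S$.*

*Assumption (A5) is needed only to deduce (i) and (ii).*

For the phase field approach this has the following consequence. Let $\alpha_\epsilon$ and the double obstacle potential $\psi$ be as in [11, Sect. 2]. For $\varphi\in H^1(\Omega,[-1,1])$ put

$$W_\epsilon(\varphi):=\min_{u\in\mathbf U}\Big(W(u)+\frac12\int_\Omega\alpha_\epsilon(\varphi)|u|^2dx\Big),\qquad E_\epsilon(\varphi):=\frac2\pi\int_\Omega\frac\epsilon2|\nabla\varphi|^2+\frac1\epsilon\psi(\varphi)\,dx .$$

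**Corollary 1** *Assume (A1)–(A5). If (iv) fails, then $j$ is not the Γ-limit in $L^1(\Omega)$ of any family of functionals. If (iv) holds, $\varrho=0$ and $D=\Omega$, then $j$ is the Γ-limit of $\Theta(W_\epsilon)+\gamma E_\epsilon$.*

The usual objectives fall on the negative side.

**Corollary 2** *Assume (A1)–(A3), and that the unobstructed flow $u_\emptyset$ does not vanish identically in $D$. Then (i)–(iv) all fail for*

(a) *$F=c_1W+c_2\int_\Omega|u-u_d|^2dx$, with any $c_1\in\mathbb R$, $c_2\neq0$ and $u_d\in L^m(\Omega)$;*

(b) *$F=\int_\Omega\eta|\nabla u|^2dx$ and $F=\int_\Omega\eta|\operatorname{curl}u|^2dx$ with $\eta\in C^1(\overline\Omega)$, if $\nabla\eta$ and $u_\emptyset$ are both nonzero at some point of $D$;*

(c) *$F=W$, if $\varrho>0$, $g=0$ and $D=\Omega$.*

In Theorem 1 the price takes the place of the volume constraint of [11]. Imposing that constraint does not restore lower semicontinuity.

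**Corollary 3** *Assume (A1)–(A4), and let $j$ be lower semicontinuous on the designs with $|S|\ge v_0$. Then for every regular obstacle $K$ with $|K|\ge v_0$, statement (iv) holds for the designs containing $K$, with $\Theta$ depending on $K$.*

*Remark 2* If (iv) fails, a minimizer may still exist for a particular price. The proof shows that existence fails for some price that takes at most two values.

We assume (A1)–(A4) from now on.

## 4 Perforation and Monotonicity

**Lemma 1** *Let $S_n$ and $S$ be designs with the following two properties.*

(a) *Every element of $\mathbf U^S$, or of $\mathbf V^S$, is a strong limit of elements of $\mathbf U^{S_n}$, or of $\mathbf V^{S_n}$.*

(b) *If $(v_n)$ is bounded in $H^1$ and $v_n=0$ a.e. in $S_n$, then its weak cluster points vanish a.e. in $S$.*

*Then $u_{S_n}\to u_S$ and $q_{S_n}\to q_S$ in $H^1(\Omega)$.*

*Proof* Choose $w_n\in\mathbf U^{S_n}$ with $w_n\to u_S$, and put $v_n=u_{S_n}-w_n$. By (2),

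$$\tfrac12\|\nabla v_n\|_{L^2}^2\le-\mathcal L(w_n)v_n .$$

So $(v_n)$ is bounded. Its weak cluster points lie in $\mathbf V^S$, and hence the right-hand side tends to zero. The same argument with the second inequality in (2) applies to the adjoint states. □

Condition (b) holds whenever $S_n\to S$ in $L^1$. Condition (a) is trivial if $S_n\subseteq S$. If $S_n=T_n(S)$ with diffeomorphisms that equal the identity near $\partial\Omega$ and tend to it in $C^2$, then (a) follows by the Piola transform $v\mapsto(\nabla T_n\,v/\det\nabla T_n)\circ T_n^{-1}$.

To insert small balls we use a cutoff. Solving the divergence equation in an annulus [10, Chap. III] gives a linear map $\mathcal C_r$ from divergence free fields in $H^1(B_{2r})$ to divergence free fields in $H^1_0(B_{2r})$ such that

$$\mathcal C_rv=v\ \text{ in }B_r,\qquad\|\nabla\mathcal C_rv\|_{L^2}\le C\big(\|\nabla v\|_{L^2(B_{2r})}+r^{-1}\|v\|_{L^2(B_{2r})}\big). \tag{3}$$

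For fixed $v\in H^1\subset L^6$ the right-hand side tends to zero with $r$. So Lemma 1 also applies when a shrinking ball in the fluid is added to a regular obstacle.

**Lemma 2** *Let $S$ be a design and $K$ a regular obstacle. Let $X_\ell$ be measurable sets with $|X_\ell|\to0$ as $\ell\searrow0$. Then there are unions $K_\ell\subset D\setminus K$ of at most $C\ell^{-3}$ disjoint closed balls of radius $\ell^2$, with centres outside $X_\ell$, such that the states of $(S\cap K)\cup K_\ell$ converge to $u_S$ in $H^1(\Omega)$. In particular, the volume and perimeter of $K_\ell$ tend to zero.*

*Proof* Put $r=\ell^2$ and

$$S^\ell:=\big\{x\in S\setminus X_\ell\ \big|\ \operatorname{dist}(x,K\cup\partial D)>2\ell,\ \ |S\cap B_{2r}(x)|\ge\tfrac12|B_{2r}|\big\}.$$

By the density theorem, $S^\ell\to S\setminus K$ in $L^1$. As centres $x_i$ we take a maximal $\ell$-separated subset of $S^\ell$. We check the conditions of Lemma 1.

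Given $v\in\mathbf U^S\cup\mathbf V^S$, subtract $\mathcal C_rv$ around each $x_i$. Since $v$ vanishes on half of $B_{2r}(x_i)$, Poincaré's inequality and (3) bound the $H^1$ norm of the correction by $C\|\nabla v\|_{L^2(\bigcup B_{2r}(x_i))}$. This tends to zero, which gives (a).

If $v=0$ in $B_r(x_i)$, the Sobolev–Poincaré inequality in $B_\ell(x_i)$ yields

$$\int_{B_\ell(x_i)}|v|^2dx\le C\,\frac{\ell^3}{r}\int_{B_\ell(x_i)}|\nabla v|^2dx .$$

These balls cover $S^\ell$ with bounded overlap, and $\ell^3/r\to0$. This gives (b). □

**Proposition 1** *Each of (i), (ii) and (iii) implies*

$$F(u_K)\le F(u_S)\quad\text{for every regular obstacle }K\text{ and every design }S\supseteq K. \tag{M}$$

*Proof* For (iii) there is nothing to show. By Lemma 2, the designs $K\cup K_\ell$ tend to $K$ and

$$j(K\cup K_\ell)\to F(u_S)+\gamma P_\Omega(K). \tag{4}$$

Hence (ii) implies (M).

Assume (i), and take $b=\lambda(1-2\chi_K)$ with $\lambda>0$. We obtain a minimizer $S_\lambda$ of $j(\cdot)+\lambda|\cdot\,\triangle K|$. Comparing it with the designs that Lemma 2 provides for $S_\lambda$, we find

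$$\gamma P_\Omega(S_\lambda)+\lambda|S_\lambda\setminus K|\le\gamma P_\Omega(S_\lambda\cap K).$$

Let $X\in C_c^\infty(\Omega)$ with $|X|\le1$ extend the outer normal of $K$. Then

$$P_\Omega(S_\lambda\cup K)\ge\int_{S_\lambda\cup K}\operatorname{div}X\,dx\ge P_\Omega(K)-C|S_\lambda\setminus K| .$$

Submodularity of the perimeter now gives $P_\Omega(S_\lambda\cap K)\le P_\Omega(S_\lambda)+C|S_\lambda\setminus K|$. Therefore $S_\lambda\subseteq K$ for large $\lambda$.

By (i) with $b=0$, the functional $j$ is bounded from below. Hence $S_\lambda\to K$ as $\lambda\to\infty$, and $u_{S_\lambda}\to u_K$ by Lemma 1. Using (4) and minimality once more, we conclude that

$$j(K)\le\liminf_{\lambda\to\infty}j(S_\lambda)\le F(u_S)+\gamma P_\Omega(K).\qquad\Box$$

## 5 Wall Shear

Let $K$ be a regular obstacle with outer normal $\nu$, state $u$, pressure $p$ and adjoint state $q$. We drop the index of the coefficients in (A4). In $D\setminus K$,

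$$-\Delta q+\nabla\pi=-\operatorname{div}(\mathbb A\nabla u)+\mathbb B\nabla u+h+\varrho\big((u\cdot\nabla)q-(\nabla u)^Tq\big). \tag{5}$$

By the $L^s$ estimates for the Stokes system [10, Chap. IV], first $u$ and then $q$ belong to $W^{2,m}\subset C^1$, locally in $D\setminus K$ and up to $\partial K$. The wall shears $\partial_\nu u$ and $\partial_\nu q$ are tangential, because both fields are divergence free and vanish on $\partial K$.

The next lemma is Hadamard's formula, see [19, 20], in the generality of (A4).

**Lemma 3** *Let $\theta\ge0$ be smooth on $\partial K$, let $X\in C_c^\infty(D)$ extend $\theta\nu$, and put $K_t=(\mathrm{id}+tX)(K)$. Then*

$$\lim_{t\searrow0}\frac{F(u_{K_t})-F(u)}t=\int_{\partial K}\theta\,\Big(\tfrac12\mathbb A\nabla u:\nabla u-\partial_\nu u\cdot\partial_\nu q\Big)\,d\mathcal H^2. \tag{6}$$

*Proof* Let $\Pi_t$ be the Piola transform. For $w\in\{u,q\}$, the field $\Pi_tw-w$ is supported in $\operatorname{supp}X$ and equals $-w$ in $K_t\setminus K$. By the regularity of $w$, it is $O(t)$ both in $L^\infty$ and in $H^1(\Omega\setminus K_t)$.

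Put $\sigma=\Pi_tu-u$ and $v=u_{K_t}-\Pi_tu\in\mathbf V^{K_t}\subseteq\mathbf V^K$. By (2),

$$\tfrac12\|\nabla v\|_{L^2}^2\le(\mathcal L(u)-\mathcal L(\Pi_tu))v\le Ct\|\nabla v\|_{L^2}.$$

Thus $\delta:=u_{K_t}-u=\sigma+v$ is $O(t)$ in $L^6(\Omega)$ and in $H^1(\Omega\setminus K_t)$. It equals $-u$ in $K_t\setminus K$ and tends to zero in $H^1(\Omega)$.

Both state equations may be tested with $\Pi_tq$, which gives $\mathcal L'(u)[\delta]\Pi_tq=o(t)$. Hence

$$F'(u)\delta=\mathcal L'(u)[\delta](q-\Pi_tq)+o(t)=-\int_{K_t\setminus K}\nabla u:\nabla q\,dx+o(t).$$

Uniformly in $s\in[0,1]$ we have $(F'(u+s\delta)-F'(u))v=o(t)$. Moreover, (A4) and $\|\nabla\sigma\|_{L^1}=O(t)$ give

$$(F'(u+s\delta)-F'(u))\sigma=s\int_{K_t\setminus K}\mathbb A\nabla u:\nabla u\,dx+o(t).$$

Integration over $s$ yields (6). □

If $K$ consists of balls, then the derivatives (6) with respect to their radii depend continuously on the radii, by Lemma 1 and the $W^{2,m}$ estimates. So $F(u_K)$ is a $C^1$ function of positive radii. It is continuous up to radius zero.

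We now study the shear on a small ball. Let

$$\Phi(y)=\frac1{8\pi}\Big(\frac I{|y|}+\frac{y\otimes y}{|y|^3}\Big),\qquad\widehat\Phi(\xi)=|\xi|^{-2}P_{\xi/|\xi|},$$

be the fundamental solution. Let $\mathbf H$ be the space of divergence free fields in $L^6(\mathbb R^3)$ with gradient in $L^2$. For divergence free $\phi\in H^1(B_1)$, let $\mathcal E\phi\in\mathbf H$ equal $\phi$ in $B_1$ and solve the homogeneous Stokes system outside, with decaying pressure $\mathcal P\phi$. By [10, Chaps. IV, V],

$$|\mathcal E\phi(y)|\le\frac C{|y|}\|\phi\|_{H^1(B_1)}\ \ (|y|\ge2),\qquad\|\nabla\mathcal E\phi\|_{L^s}+\|\mathcal P\phi\|_{L^s}\le C\|\phi\|_{W^{1,s}(B_1)} \tag{7}$$

for $2\le s<\infty$, and $\mathcal E$ is bounded from $W^{2,m}(B_1)$ to $C^1(\overline B_2\setminus B_1)$.

We recall two explicit solutions, see [18]. For $Z\in\mathbb R^3$, the flow $v^Z:=Z-\mathcal EZ$ past the unit ball and its pressure are given for $|y|\geq1$ by

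$$v^Z=Z-6\pi\Phi Z-\frac14\Big(\frac Z{|y|^3}-\frac{3(Z\cdot y)y}{|y|^5}\Big),\qquad p^Z=-\frac{3\,Z\cdot y}{2|y|^3}.$$

Its wall shear at $n\in\partial B_1$ is $\frac32P_nZ$. For $Z\ne0$ we have $Z\cdot v^Z>0$ outside $\overline B_1$. Moreover, the range of $v^Z$ has interior points. Indeed, the range of $\Phi Z$ is the cone over the sphere with diameter $[Z,2Z]$, so the Jacobians of $\Phi Z$ and of $v^Z$ do not vanish identically.

For a trace free matrix $L$ with symmetric part $L_s$ and skew part $L_a$,

$$Ly-\mathcal E[Ly]=(1-|y|^{-3})L_ay+(1-|y|^{-5})L_sy-\tfrac52(|y|^{-5}-|y|^{-7})(y\cdot L_sy)\,y .$$

Its wall shear is $P_n(4L+L^T)n$.

Finally, let $N$ vanish in $B_1$ and satisfy $|N(y)|\le C|y|^{-2}$. We put

$$J[N](y):=\int\big(\Phi(y-y')-\Phi(y')\big)N(y')\,dy'$$

and denote the wall shear of $J[N]-\mathcal EJ[N]$ by $T[N]$. This is a continuous tangent field on $\partial B_1$, linear in $N$. It is smooth if $N$ is smooth in $\{|y|\ge1\}$.

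**Lemma 4** *Let $B=B_R(0)$ and $r\searrow0$. Let the fields $w_r$ be divergence free, vanish in $B_r$, converge to $w$ in $H^1(B)$, and solve $-\Delta w_r+\nabla\pi_r=H_r$ in $B\setminus\overline B_r$.*

(a) *If $H_r$ is bounded in $W^{-1,3}(B)$, then $w_r$ is bounded in $W^{1,s}_{loc}(B)$ for every $s<3$.*

(b) *If $H_r$ is bounded in $W^{-1,m}(B)$, there are vectors $Z_r\to w(0)$ such that $w_r-v^{Z_r}(\cdot/r)$ is bounded in $W^{1,m}_{loc}(B)$. For suitably normalized pressures, $\pi_r-r^{-1}p^{Z_r}(\cdot/r)$, extended by zero to $B_r$, is bounded in $L^m_{loc}(B)$. In particular, $w_r$ is locally uniformly bounded and $w_r(r\,\cdot)\to v^{w(0)}$ locally uniformly.*

(c) *Let $H_r=k_r+r^{-1}N_r(\cdot/r)$, where $k_r$ is bounded in $L^m(B)$, $N_r=0$ in $B_1$, $|N_r(y)|\le C|y|^{-2}$ and $N_r\to N$ pointwise. Then (b) applies, $w\in C^1(B)$, and uniformly in $|n|=1$,*

$$\partial_\nu w_r(rn)=\frac3{2r}P_nZ_r+P_n(4L+L^T)n+T[N](n)+o(1),\qquad L=\nabla w(0). \tag{8}$$

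*Proof* Define $Y_r\in\mathbf H$ by

$$\int\nabla Y_r:\nabla\phi\,dx=\langle H_r,\mathcal C_{R/2}\phi\rangle-\int_B\nabla w_r:\nabla\mathcal C_{R/2}\phi\,dx\qquad\forall\phi\in\mathbf H .$$

Then $Y_r$ is bounded in $\mathbf H$. The right-hand side vanishes if $\phi=0$ in $B_r$, so $Y_r$ solves the homogeneous Stokes system outside $B_r$. For $\phi\in H^1_0(B)$ the cutoff may be omitted, so $I_r:=w_r+Y_r$ solves the Stokes system with right-hand side $H_r$ in all of $B$. Since $Y_r=I_r$ in $B_r$,

$$w_r=I_r-\mathcal E[I_r(r\,\cdot)](\cdot/r). \tag{9}$$

By (7), $|Y_r(x)|\le Cr^{1/2}|x|^{-1}$ for $|x|\ge2r$, and hence $I_r\rightharpoonup w$. After scaling, the second estimate in (7) bounds the gradient and the pressure of $\mathcal E[\phi(r\,\cdot)](\cdot/r)$ in $L^s$ by

$$C\big(\|\nabla\phi\|_{L^s(B_r)}+r^{-1}\|\phi\|_{L^s(B_r)}\big).$$

In case (a), interior estimates bound $I_r$ in $W^{1,3}_{loc}$. We take $\phi=I_r$ and $2\le s<3$, and use the Sobolev and Hölder inequalities.

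In case (b), $I_r$ is bounded in $W^{1,m}_{loc}$ and its pressure in $L^m_{loc}$. We take $Z_r=I_r(0)$, $\phi=I_r-Z_r$ and $s=m$, and use Morrey's inequality. The last assertion of (b) also follows from Morrey's inequality, since $w_r-v^{Z_r}(\cdot/r)$ vanishes at the origin.

In case (c), $H_r$ is bounded in $L^s(B)$ for all $s<3$, so (b) applies. We may assume that $N_r=0$ outside $B_{R/r}$. The field $I_r'=\Phi*(r^{-1}N_r(\cdot/r))$ is $O(r|\log r|)$ uniformly, and

$$r^{-1}\big(I_r'(r\,\cdot)-I_r'(0)\big)=J[N_r]\to J[N]\quad\text{in }W^{2,m}(B_1).$$

The remainder $I_r''=I_r-I_r'$ is bounded in $W^{2,m}_{loc}(B)$ and therefore converges to $w$ in $C^1_{loc}(B)$. As $m>3$, we get $r^{-1}(I_r''(ry)-I_r''(0))\to Ly$ in $W^{2,m}(B_1)$. Inserting both limits into (9) gives (8). □

## 6 Rigidity of the Adjoint State

**Proposition 2** *Assume (M). Let $K$ be a regular obstacle and $O=\{x\in D\setminus K\mid u(x)\ne0\}$. Then there are locally constant functions $a$ and $\kappa$ on $O$ such that, in $O$,*

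$$\mathbb A(w\otimes\xi):(w\otimes\xi)=a|w|^2|\xi|^2\ \text{ for all }w\perp\xi,\qquad q=\kappa u,\qquad\varrho\,(a-2\kappa)=0 .$$

*Proof* Fix a point of $O$ and take it as the origin. Put $U=u(0)$, $Q=q(0)$ and $e=U/|U|$. We mark all quantities belonging to the regular obstacle $K\cup\overline B_r$ by the index $r$. By Lemma 1, $u_r\to u$ and $q_r\to q$ in $H^1$, so the coefficients in (A4) converge as well. Lemma 4 will be used in a small ball around the origin, which we shrink when necessary.

*Step 1: blow-up.* The right-hand side $f-\varrho\operatorname{div}(u_r\otimes u_r)$ of the state equation is bounded in $W^{-1,3}$. By Lemma 4(a) it is then bounded in $W^{-1,m}$. So Lemma 4(b) applies to $u_r$, with vectors $U_r\to U$. In particular $u_r$ is bounded in $L^\infty_{loc}(D)$, and hence $h_r$ is bounded in $L^m_{loc}(D)$.

Let $z\in\mathbf H$ vanish in $B_1$ and solve, outside $B_1$,

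$$-\Delta z+\nabla\pi=-\operatorname{div}(\mathbb A(0)\nabla v^U).$$

This field is smooth up to the sphere and bilinear in $(\mathbb A(0),U)$. In $\mathbb R^3$ it solves the same equation with an additional smooth force $\mu$ on the sphere. Thus

$$z=\Phi*\mu-\Phi*\operatorname{div}(\mathbb A(0)\nabla v^U).$$

Since $|\nabla\Phi|\le C|y|^{-2}$ and $|\nabla v^U|\le C\min(1,|y|^{-2})$, the field $z$ is bounded. By dominated convergence, $s\,z(sy)$ tends as $s\to\infty$ to a field $z^0$ that is homogeneous of degree $-1$. Let $\mathbb A[\xi]$ be the symmetric matrix defined by $w\cdot\mathbb A[\xi]w=\mathbb A(0)(w\otimes\xi):(w\otimes\xi)$. Then, for $|\xi|=1$,

$$\widehat{z^0}(\xi)=P_\xi\!\int d\mu-6\pi\,\mathcal S(\xi)U,\qquad\mathcal S(\xi):=P_\xi\,\mathbb A[\xi]\,P_\xi . \tag{10}$$

Let $z_r$ be the corresponding field for $(\mathbb A_r(0),U_r)$. By (5), $q_r-z_r(\cdot/r)$ solves the Stokes system with right-hand side

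$$-\operatorname{div}\Big(\mathbb A_r\nabla u_r-\mathbb A_r(0)\nabla\big(v^{U_r}(\cdot/r)\big)\Big)+\mathbb B_r\nabla u_r+h_r+\varrho\big(\operatorname{div}(q_r\otimes u_r)-(\nabla u_r)^Tq_r\big).$$

The argument of the first divergence is bounded in $L^m$, and $\nabla u_r$ is bounded in $L^s$ for all $s<3$. So we may again apply first part (a) and then part (b) of Lemma 4. We obtain

$$u_r(ry)\to v^U(y),\qquad q_r(ry)\to v^Q(y)+z(y) \tag{11}$$

locally uniformly. By the $W^{2,m}$ estimates for the rescaled equations, the convergence holds in $C^1$ on bounded subsets of $\{|y|\ge1\}$.

We will use (11) repeatedly in the following way, which we call *substitution*. Suppose that a closed relation between $U$, $Q$ and the coefficients at the origin has been proved for all regular obstacles and all points of $O$. Apply it to $K\cup\overline B_r$ at the point $ry$, $|y|>1$, and let $r\to0$. Then the relation also holds, with unchanged coefficients, for the pair of limits in (11). In particular it holds for an open set of vectors $U$, each with a suitable $Q$.

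*Step 2: common stagnation points.* Put $\tau_r(n)=\partial_\nu u_r(rn)$ and $\sigma_r(n)=\partial_\nu q_r(rn)$. By (M), the integrand in (6) is nonnegative. Hence

$$\tau_r\cdot\sigma_r\le C|\tau_r|^2$$

with $C$ independent of $r$. The continuous tangent fields $r(\tau_r-r\sigma_r)$ converge uniformly to $\frac32P_nU$, which has nondegenerate zeros at $\pm e$. By degree theory they have zeros $n_r^\pm\to\pm e$. At these zeros the inequality reads $r^{-1}|\tau_r|^2\le C|\tau_r|^2$. So for small $r$,

$$\tau_r(n_r^\pm)=\sigma_r(n_r^\pm)=0 . \tag{12}$$

*Step 3: the principal part is isotropic.* By (11) and (12), $\frac32P_eQ+\partial_\nu z(e)=0$. We write this as

$$(Q-\Lambda(U))\times U=0,$$

where $\Lambda(U)=-\frac23\partial_\nu z(U/|U|)$ is smooth in $U\ne0$ and linear in $\mathbb A(0)$. Substitution gives

$$\big(v^Q+z-\Lambda(v^U)\big)\times v^U=0\qquad\text{for }|y|>1. \tag{13}$$

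By a second substitution, (13) holds for an open set of vectors $U$.

Take the term of order $|y|^{-1}$ in (13) at infinity and apply the Fourier transform. By (10), there are a vector $Y$ and a matrix $M=P_eM$ such that

$$P_e\,\mathcal S(\xi)e=P_eP_\xi Y+MP_\xi e\qquad\text{for all }|\xi|=1 .$$

The choice $\xi=e$ shows that $Y$ is parallel to $e$. We can therefore absorb its term into $M$ and assume $Y=0$. For $\xi\perp e$ we then get $P_e\mathcal S(\xi)e=Me$. The left-hand side is orthogonal to $\xi$ and to $e$. Since $\xi\in e^\perp$ is arbitrary, $Me=0$.

Hence $e$ is an eigenvector of $\mathcal S(\xi)$ whenever $\xi\perp e$. This holds for an open set of directions $e$. It follows that $\mathcal S(\xi)=a(\xi)P_\xi$ for an open set of $\xi$, and by analyticity for all $\xi$. The identity now reads $MP_e\xi=a(\xi)P_e\xi$ for $\xi\cdot e\neq0$. So every vector in $e^\perp$ is an eigenvector of $M$, and $a(\xi)$ does not depend on $\xi$. This proves the first identity of the proposition with some function $a$ on $O$.

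We use it to simplify (5). The polynomial $w\cdot\mathbb A[\xi]w-a|w|^2|\xi|^2$ vanishes on the quadric $\{w\cdot\xi=0\}$ and is therefore divisible by $w\cdot\xi$. Thus

$$\mathbb A[\xi]=a|\xi|^2I+\xi\otimes M'\xi+M'\xi\otimes\xi,$$

where $a$ and the matrix $M'$ are uniquely determined and linear in $\mathbb A$. We extend these linear maps to all tensors, which defines $a,M'\in C^1(D)$. As $\operatorname{div}u=0$, the second order part of $\operatorname{div}(\mathbb A\nabla u)$ agrees in $O$ with that of $a\Delta u+\nabla(M':\nabla u)$. The same is true a.e. in the rest of $D\setminus K$, where $\nabla^2u=0$ a.e.

We insert the state equation and absorb gradients into the pressure. For every regular obstacle this gives

$$-\Delta q+\nabla\pi=h+af+p\nabla a+\mathbb C\nabla u+\varrho\big((u\cdot\nabla)q-(\nabla u)^Tq-a(u\cdot\nabla)u\big) \tag{14}$$

in $D\setminus K$, where $\mathbb C$ is a fixed linear function of $(\nabla\mathbb A,\mathbb B)$.

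*Step 4: the two fields are proportional.* The right-hand side of (14) for $q_r$ is bounded in $W^{-1,m}$, so Lemma 4(b) now applies to $q_r$ itself, with vectors $Q_r\to Q$. Consequently the equations for $u_r$ and $q_r$ both have the form required in Lemma 4(c). With coefficients frozen at the origin, the limits are

$$N^u=-\varrho(v^U\cdot\nabla)v^U,$$

$$N^q=p^U\nabla a+\mathbb C\nabla v^U+\varrho\big((v^U\cdot\nabla)v^Q-(\nabla v^U)^Tv^Q-a(v^U\cdot\nabla)v^U\big).$$

At leading order, (8) and (12) give $P_eQ=0$. Since the point of $O$ was arbitrary, $q=\kappa u$ with $\kappa\in C^1(O)$. Taking the divergence gives $u\cdot\nabla\kappa=0$.

For the next order, let $c_r=Q_r\cdot U_r/|U_r|^2$, which tends to $\kappa(0)$. The vector $X_r=\frac3{2r}(Q_r-c_rU_r)$ is orthogonal to $U_r$. By (8) and (12), at $n=n_r^\pm$,

$$0=\sigma_r-c_r\tau_r=P_nX_r+P_n(4L+L^T)n+T[N_U](n)+o(1).$$

Here $L=U\otimes\nabla\kappa(0)$ and, again with frozen coefficients,

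$$N_Z:=p^Z\nabla a+\mathbb C\nabla v^Z+\varrho(2\kappa-a)(v^Z\cdot\nabla)v^Z-\tfrac12\varrho\kappa\nabla|v^Z|^2 .$$

Since $|P_{n_r^\pm}X_r-X_r|=o(|X_r|)$, the vectors $X_r$ are bounded, and they drop out when we subtract the two equations. Using $P_eL=0$ and $P_eL^Te=|U|\nabla\kappa(0)$, we arrive at

$$\nabla\kappa(0)=\beta(U),\qquad\beta(Z):=\frac{T[N_Z](-Z/|Z|)-T[N_Z](Z/|Z|)}{2|Z|}. \tag{15}$$

The function $\beta$ is smooth for $Z\ne0$, depends continuously on the frozen coefficients, and satisfies $\beta(Z)\cdot Z=0$.

Now apply (15) to $K\cup\overline B_r$. We have $\kappa_r(ry)\to\kappa(0)$ and hence $(\nabla\kappa_r)(ry)\to\beta(v^U(y))$, locally uniformly in $\{|y|>1\}$. So $\beta(v^U)$ is curl free, and so is its term of order $|y|^{-1}$ at infinity. With $M=\beta'(U)$, the Fourier transform gives

$$\xi\times MP_\xi e=0\qquad\text{for all }|\xi|=1 .$$

Taking $\xi\perp e$ shows that $Me=0$. It follows that $(te+w)\times Mw=0$ for all $w\perp e$ and $t\ne0$, and hence $M=0$. Differentiating $\beta(Z)\cdot Z=0$ at $U$ gives $\beta(U)=-M^TU=0$. Thus $\kappa$ is locally constant.

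*Step 5: the remaining identities.* For small $r$, Step 4 shows that $q_r=\kappa_ru_r$ in the shell $2r<|x|<3r$, with constants $\kappa_r\to\kappa(0)$. The right-hand side of the equation for $q_r-\kappa_ru_r$ is therefore a gradient there. Rescaling and multiplying by $r$, we find in the limit that $\operatorname{curl}N_U=0$ for $2<|y|<3$. By analyticity this holds for all $|y|>1$.

By substitution, $\operatorname{curl}N_Z=0$ for an open set of $Z$. So the parts of $N_Z$ that are linear and quadratic in $Z$ are curl free separately, for all $Z$.

For $Z\neq0$, the curl of $(v^Z\cdot\nabla)v^Z$ has the nonzero leading term $(Z\cdot\nabla)\operatorname{curl}v^Z$ at infinity. Hence $\varrho(2\kappa-a)=0$.

The leading term of the linear part is $p^Z\nabla a-6\pi\mathbb C\nabla(\Phi Z)$. Its distributional curl in $\mathbb R^3$ is homogeneous of degree $-3$ and supported at the origin, so it is a vector times the Dirac mass. Being divergence free, it vanishes. In Fourier variables, with a constant $c\ne0$,

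$$\xi\times\big(c\,(\xi\cdot Z)\nabla a+\mathbb C(P_\xi Z\otimes\xi)\big)=0\qquad\text{for all }|\xi|=1\text{ and all }Z .$$

The choice $Z=\xi$ gives $\nabla a(0)=0$. □

The set $O$ need not be connected. In the Stokes case we therefore still have to compare its components.

**Lemma 5** *Assume (M) and $\varrho=0$. Then $a$ and $\kappa$ are constant on $O$.*

*Proof* Join two points of $O$ by a smooth compact arc $\Sigma\subset D\setminus K$. It suffices to find regular obstacles that stay away from $\Sigma$, whose states have no zeros on $\Sigma$, and whose states and adjoint states converge to $u$ and $q$. Indeed, for these obstacles $a$ and $\kappa$ are constant along $\Sigma$, and their values at the end points converge.

For $x\in\Sigma$ and $|\xi|=1$, let $G^{x,\xi}$ be the Stokes flow in $\Omega\setminus K$ with force $\xi\delta_x$ and zero boundary values. It is analytic away from $x$ and unbounded near $x$, so it does not vanish on any open set. By compactness there are points $y_1,\dots,y_k\in O\setminus\Sigma$ such that no $G^{x,\xi}$ vanishes at all of them.

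Add balls $\overline B_{r_i}(y_i)$ one after another, each sufficiently small, and call the result $K'$. By (3) and Lemma 1, each addition changes the state, the adjoint state and the fields $G^{x,\xi}$ by arbitrarily little in $H^1$. By (8), the wall shears of the state and of $G^{x,\xi}$ on the $i$-th ball, multiplied by $2r_i/3$, are as close as we like to $P_nu(y_i)$ and $P_nG^{x,\xi}(y_i)$. This is uniform in $(x,\xi)$, as one sees by applying Lemma 4 along convergent sequences of these parameters.

For nonzero $Z$ and $Z'$, the function $n\mapsto P_nZ\cdot P_nZ'$ is not identically zero. Hence the fields belonging to $K'$ satisfy

$$\partial_\nu u\cdot\partial_\nu G^{x,\xi}\not\equiv0\quad\text{on }\partial K',\qquad\text{for all }x\in\Sigma,\ |\xi|=1 .$$

Now deform $K'$ by $\mathrm{id}+\sum_{i=1}^lt_iX_i$ with $X_i\in C_c^\infty(D\setminus\Sigma)$, and let $u_t$ be the state. By the Piola transform and interior estimates, $(t,x)\mapsto u_t(x)$ is $C^1$ near $\{0\}\times\Sigma$. At $t=0$, the derivative $\partial_{t_i}u_t$ is the Stokes flow with boundary values $-(X_i\cdot\nu)\partial_\nu u$ on $\partial K'$, see [20]. Therefore

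$$\xi\cdot\partial_{t_i}u_t(x)\big|_{t=0}=-\int_{\partial K'}(X_i\cdot\nu)\,\partial_\nu u\cdot\partial_\nu G^{x,\xi}\,d\mathcal H^2 .$$

By compactness we can choose finitely many $X_i$ so that $\partial_tu_t(x)$ has rank three for all $x\in\Sigma$ and all small $t\in\mathbb R^l$. The zeros $(t,x)$ with $x\in\Sigma$ then lie in a $C^1$ manifold of dimension $l-2$, whose projection to $\mathbb R^l$ is a null set. So there are arbitrarily small $t$ for which $u_t$ has no zero on $\Sigma$. □

## 7 Proofs of the Main Results

*Proof of Theorem 1* Assume (iv). If $\varrho>0$, then $j$ is the perimeter term plus a constant, and every subset of $D$ with finite perimeter is a design. So (i)–(iii) hold.

If $\varrho=0$, then (iii) follows from the monotonicity of $W$, and $F(u_S)\geq F(u_\emptyset)$ for all $S$. Let $S_n\to S$ with $j(S_n)$ bounded. Then $P_\Omega(S)<\infty$. By (A5) the states have weak cluster points, and these lie in $\mathbf U^S$. Hence $S$ is a design and $W(u_S)\le\liminf W(u_{S_n})$. This gives (ii), and (i) follows by the direct method.

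In view of Proposition 1, it remains to show that (M) implies (iv). Fix disjoint closed balls $\overline B_{R_i}(x_i)\subset D$, $i=1,\dots,k$. For $\tau\in[0,1]^k$, write $F(\tau)$ and $W(\tau)$ for the values at the state of the obstacle with radii $\tau_iR_i$. Both functions are continuous, and they are $C^1$ where all $\tau_i>0$.

At a wall point with $\partial_\nu u=0$, the integrand in (6) vanishes. At any other wall point a short normal segment lies in $O$. There Proposition 2 gives

$$\tfrac12\mathbb A\nabla u:\nabla u-\partial_\nu u\cdot\partial_\nu q=\tfrac12(a-2\kappa)|\partial_\nu u|^2 . \tag{16}$$

If $\varrho>0$, this is zero, and so $F(\tau)=F(u_\emptyset)$. By Lemma 2 with $K=\emptyset$, the same holds for every design. This proves (iv) in that case.

Let $\varrho=0$. For the objective $W$ the adjoint state is zero, and the integrand in (6) is $\frac12|\partial_\nu u|^2$. By (16) and Lemma 5, $\nabla F(\tau)$ is therefore a multiple of $\nabla W(\tau)$. We claim that for every $\tau$ there is a $t\in[0,1]$ with

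$$(W,F)(\tau)=(W,F)(t,\dots,t). \tag{17}$$

By continuity we may assume that $\tau_-:=\min\tau_i>0$. Put $\tau_+=\max\tau_i$ and $W^\delta(\sigma)=W(\sigma)+\delta\sum\sigma_i$ for $\delta>0$. For $\tau_-\le t_1\le t_2\le\tau_+$, let $\sigma(t_1,t_2)$ arise from $\tau$ by truncating each coordinate to $[t_1,t_2]$. Then $W^\delta(\sigma(t_1,t_2))$ is strictly increasing in $t_1$ and in $t_2$.

For each width $t_2-t_1\in[0,\tau_+-\tau_-]$ there is thus exactly one pair with $W^\delta(\sigma(t_1,t_2))=W^\delta(\tau)$. As the width decreases, $t_1$ increases and $t_2$ decreases. We obtain a Lipschitz path $\sigma$ from $\tau$ to the diagonal, defined on an interval of length at most one, with

$$|\dot\sigma_i|\le1,\qquad|\nabla W\cdot\dot\sigma|\le k\delta .$$

On the cube $[\tau_-,\tau_+]^k$ the gradients of $F$ and $W$ are continuous and parallel, and $\nabla F$ vanishes wherever $\nabla W$ does. Hence for every $\eta>0$ there is a $C_\eta$ such that

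$$|\nabla F\cdot v|\le\eta|v|+C_\eta|\nabla W\cdot v|\qquad\text{for all }v .$$

So the variations of $F$ and $W$ along the path tend to zero with $\delta$, and (17) follows.

Along the diagonal, $W$ and $F$ are nondecreasing, and $F$ is constant on every interval on which $W$ is constant. Consequently the pairs $(W,F)(\tau)$ form the graph of a continuous nondecreasing function on an interval.

Let $\mathcal R$ be the set of the pairs $(W(u_S),F(u_S))$ for all designs $S$. Given two designs, approximate the first by Lemma 2 with $K=\emptyset$. Approximate the second in the same way, taking for $X_\ell$ the union of the tripled balls of the first. The two systems of balls are then disjoint, so both belong to one family of the above kind. Thus any two points of $\mathcal R$ are limits of points on common graphs $\mathcal R_\ell\subseteq\mathcal R$ of continuous nondecreasing functions on intervals.

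It follows that both projections of $\mathcal R$ are intervals, and that $w<w'$ implies $y\le y'$ for $(w,y),(w',y')\in\mathcal R$. Suppose that $\mathcal R$ contained $(w,y)$ and $(w,y')$ with $y<y'$. Then some $\mathcal R_\ell$ would contain points $(w_1,y_1)$ and $(w_2,y_2)$ with $y<y_1<y_2<y'$, and hence with $w_1<w_2$. But the monotonicity of $\mathcal R$ gives $w_2\le w\le w_1$, a contradiction.

So $\mathcal R$ is the graph of a nondecreasing function $\Theta$. It maps an interval onto an interval and is therefore continuous. □

*Proof of Corollary 1* Γ-limits are lower semicontinuous, which gives the first assertion.

For the second, let $I$ be the range of $S\mapsto W(u_S)$. If $g=0$, then $I=[W(u_\emptyset),0]$. If $g\ne0$, then $W$ tends to infinity along finite unions of disjoint balls that exhaust $\Omega$ in measure. In that case $I=[W(u_\emptyset),\infty)$, and $\Theta(t)\to\infty$ as $t\to\infty$ by (A5). In both cases $W_\epsilon$ takes values in $I$, and a bound on $\Theta(W_\epsilon)+\gamma E_\epsilon$ bounds $W_\epsilon$ and $E_\epsilon$.

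The proof of [11, Theorem 2] treats these two terms separately and does not need the volume constraint. It shows that if $\varphi_\epsilon\to\varphi$ in $L^1$ with both terms bounded, then $\varphi$ comes from a design $S$ and

$$W(u_S)\le\liminf_{\epsilon\searrow0}W_\epsilon(\varphi_\epsilon),\qquad P_\Omega(S)\le\liminf_{\epsilon\searrow0}E_\epsilon(\varphi_\epsilon).$$

It also gives, for each design, a sequence along which both reverse inequalities hold with upper limits. Since $\Theta$ is continuous and nondecreasing, the assertion follows. □

*Proof of Corollary 2* Each of (i)–(iv) implies (M), so assume (M).

In case (a) we have $a=c_1$, $\mathbb C=0$ and $h=2c_2(u-u_d)-c_1f$. Take as origin a Lebesgue point of $u_d$ and $f$ in $D$ at which $U=u_\emptyset(0)\ne0$, and consider the obstacles $\overline B_r$. By (14) and Proposition 2, the field $2c_2(u_r-u_d)-\kappa_rf$ is a gradient in the shell $2r<|x|<3r$, and the constants $\kappa_r$ converge. Rescaling shows that $v^U$ is curl free for $2<|y|<3$, which is false.

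In case (b) we have $a=2\eta$, which contradicts Proposition 2 for $K=\emptyset$.

In case (c), testing (1) with the state gives $W(u_S)=-\frac12\|\nabla u_S\|_{L^2}^2$. This is negative for $S=\emptyset$ and zero for $S=\Omega$, contrary to (iv). □

*Proof of Corollary 3* The competitors in (4) only add solid, so they respect the constraint. Hence (M) holds for all regular obstacles containing $K$. We now apply the implication from (M) to (iv) with $\Omega\setminus K$ and $D\setminus K$ in place of $\Omega$ and $D$, and with boundary value zero on $\partial K$. □
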